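# How many clusters does the Fiedler-carpet need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bolla, Winstein, You, Seidl and Abdelkhalek bound the inner variance of $2^{k-1}$ clusters of the $(k-1)$-dimensional spectral representation of a graph by $\delta_k=(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$. We ask how many clusters this inequality really requires. The answer is essentially the square root of their number, namely $2^{k/2+O(\sqrt{k\ln k})}$. More generally, the number of clusters needed to guarantee variance at most $C\delta_k$ is infinite for $C<1$, equals $(2/C)^{k/2}e^{O(\sqrt{k\ln k})}$ for $1\le C\le 2$, and is polynomially bounded in $k$ if and only if $C>2$. We also show that $k-1$ folds of Euclidean space can bring the centers of any $k$ mass distributions to one point. This extends the bound with $2^{k-1}$ clusters to every representation of the graph, in every dimension.

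**Keywords**: normalized Laplacian, spectral gap, weighted $k$-variance, Fiedler-carpet, quantization, folding.

*MSC2020*: 05C50, 62H30, 55M20.

## 1 Introduction

Since the work of Fiedler [4], Laplacian eigenvectors have been used to place the vertices of a graph in Euclidean space, and a gap in the spectrum has been read as a sign that the resulting points form clusters. Bolla and Tusnády [1] made this precise for one eigenvector: its coordinates split into two clusters with inner variance at most $\lambda_1/\lambda_2$. Bolla, Winstein, You, Seidl and Abdelkhalek [2] considered the first $k-1$ nontrivial eigenvectors together, under the name *Fiedler-carpet*. In the notation of Section 2, their main theorem reads
$$
S_m^2(X^*_{k-1})\le \delta_k:=\frac{\lambda_1+\dots+\lambda_{k-1}}{\lambda_k}\qquad\text{for } m=2^{k-1}. \tag{1}
$$

Another line of research works with exactly $k$ clusters. The structure theorems of Peng, Sun and Zanetti [12] and of Macgregor and Sun [10] bound $S_k^2$ in terms of the $k$-way expansion constant divided by $\lambda_k$. Higher-order Cheeger inequalities [8, 9] control that constant only through square roots of eigenvalues. They therefore do not give bounds in terms of eigenvalue ratios; on a long cycle the resulting estimates are vacuous. Kwok, Lau, Lee, Oveis Gharan and Trevisan [7] do obtain a ratio bound for a single function, approximated by $O(k)$ steps. Applied to each coordinate, it costs $k^{O(k)}$ clusters.

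The number $2^{k-1}$ in (1) comes from halving every coordinate. Is exponential growth forced, and if so, at what rate? We prove that it is forced and that the correct base is $\sqrt2$. We also find the rate when the right side of (1) is multiplied by any constant $C$. The rate reaches zero at $C=2$, and beyond this point polynomially many clusters suffice.

Section 2 fixes the notation and lists the tools. Section 3 contains the main theorem and its proof. Section 4 treats arbitrary representations by folding, Section 5 applies the results to rectangular arrays, and Section 6 summarizes them. A one-dimensional lemma is proved in Appendix A, and the folding theorem in Appendix B.

## 2 Cluster variances versus spectra

Let $G$ be a connected graph on $n>k\ge2$ vertices, with a symmetric nonnegative edge-weight matrix $W=(w_{il})$ of zero diagonal. Its degrees $d_i=\sum_l w_{il}$ are scaled to have sum 1, and $D=\operatorname{diag}(d_i)$. For scalar, vector or matrix valued functions on the vertices, put $\langle f,g\rangle=\sum_i d_i\,f_i\cdot g_i$ and $\|f\|^2=\langle f,f\rangle$. Single bars denote the Euclidean or Frobenius norm.

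The operator $\Delta=I-D^{-1}W$ is similar to the normalized Laplacian, and
$$
\langle f,\Delta g\rangle=\sum_{i<l}w_{il}(f_i-f_l)\cdot(g_i-g_l). \tag{2}
$$
Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$, with orthonormal eigenfunctions $x_0=1,x_1,\dots,x_{n-1}$. The *energy* of $f$ is $Q(f)=\langle f,\Delta f\rangle$. If $\Pi$ projects each coordinate of $f$ onto the span of $x_0,\dots,x_{k-1}$, then
$$
\lambda_k\|f-\Pi f\|^2\le Q(f). \tag{3}
$$

A *representation* is a map $X$ from the vertices to a Euclidean space. The optimal $(k-1)$-dimensional one is $X^*_{k-1}=(x_1,\dots,x_{k-1})$, and its energy is $\lambda_k\delta_k$. The *weighted $m$-variance* of $X$, which is the optimum of the weighted $m$-means problem, is
$$
S_m^2(X)=\min\{\|X-Y\|^2:\ Y\text{ takes at most } m\text{ values}\}.
$$
Directly from the definition, $|S_m(X)-S_m(X')|\le\|X-X'\|$, and
$$
S^2_{mm'}(X,X')\le S_m^2(X)+S_{m'}^2(X'),\qquad S_m^2(X,X')\ge S_m^2(X)+S_m^2(X'). \tag{4}
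$$

We define $N(k,C)$ as the least $m$ such that
$$
S_m^2(X^*_{k-1})\le C\delta_k
$$
for **every** graph as above with $\lambda_{k-1}<\lambda_k$. If no such $m$ exists, then $N(k,C)=\infty$. Thus (1) says that $N(k,1)\le2^{k-1}$. All implied constants below are absolute.

In examples we may use loops, provided that $\lambda_k\le1$. Indeed, replace each vertex $i$ by two twins joined with weight $w_{ii}/2$, and join each twin of $i$ to each twin of $l\ne i$ with weight $w_{il}/4$. On functions that agree on twins, $\Delta$ acts as before. The additional eigenvalues are $1+w_{ii}/d_i\ge1$. Hence $\lambda_0,\dots,\lambda_k$ and the distribution of $X^*_{k-1}$ are unchanged.

Three classical facts will be used.

- **Hobby and Rice [6].** Given $q$ integrable functions on a bounded interval, some $\pm1$-valued function with at most $q$ sign changes is orthogonal to all of them.
- **Rogers [13].** For $0<\beta\le1$, a ball of radius $R$ in $\mathbb R^k$ can be covered by $O(k^{5/2}\beta^{-k})$ balls of radius $\beta R$.
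- **Shannon [14].** If $\Gamma$ is a standard Gaussian vector in $\mathbb R^d$ and $Y$ takes at most $m$ values, then $\mathbb E|\Gamma-Y|^2\ge d\,m^{-2/d}$.

## 3 Counting the clusters: the square root suffices

**Theorem 1.** *Let $k\ge2$.*

*(a) If $C<1$, then $N(k,C)=\infty$.*

*(b) If $1\le C\le2$, then*
$$
(2/C)^{(k-1)/2}\le N(k,C)\le(2/C)^{(k-1)/2}\,e^{O(\sqrt{k\ln k})}.
$$

*(c) If $k=p(p+1)/2$ for an integer $p\ge 2$, then $\ln N(k,2)\ge k^{1/4}/6-1$.*

*(d) If $C>2$, then $N(k,C)\le k^{O(1+1/(C-2))}$.*

To prove the upper bounds, we first reach variance about $2\delta_k$ with few clusters, and then shrink the residuals by covering balls. The residuals may live on arbitrarily many length scales. The following lemma, proved in Appendix A, lets us keep only polynomially many of them.

**Lemma 2.** *Let $g\ge0$ satisfy $\Delta g\le\theta g$ at every vertex, where $0<\theta<\lambda_k$, and put $\kappa=\theta/(\lambda_k-\theta)$.*

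*(i) For $0<\varepsilon\le1$, we have $S_m^2(g)\le\varepsilon\kappa\|g\|^2$ for some $m=O(k^4/\varepsilon^3)$.*

*(ii) We have $S_m^2(g)\le\frac12\|g\|^2$ for some $m=O(k(1+\sqrt\kappa))$.*

*Both conclusions also hold for every eigenfunction $g$ of $\Delta$ with eigenvalue at most $\theta$.*

**Proof of Theorem 1.** Fix an integer $M\ge1$ and a number $0<\beta\le1$. Put
$$
F=(x_0,\dots,x_{k-1}),\qquad \rho_i=|F_i|\ge1,\qquad u_i=F_i/\rho_i,\qquad \nu_i=d_i\rho_i^2 .
$$
Then $S_m(F)=S_m(X^*_{k-1})$ and $Q(F)=\lambda_k\delta_k$. Orthonormality gives $\sum_i\nu_iu_iu_i^T=I_k$.

**Step 1: directions.** We show that there is a function $v$ with at most $k^M$ values, all of norm at most 1, such that
$$
\|F-\rho v\|^2\le2(1+1/M)\,\delta_k. \tag{5}
$$

Write $t_{il}=u_i\cdot u_l$. For each $i$, the numbers $p_i(l)=\nu_lt_{il}^2$ form a probability distribution on the vertices. Let $\bar u_i=\sum_lp_i(l)u_l$.

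Consider the matrix valued function $Y_i=\rho_iu_iu_i^T$. Since $1-t^2\le2(1-t)$,
$$
|Y_i-Y_l|^2=(\rho_i-\rho_l)^2+2\rho_i\rho_l(1-t_{il}^2)\le2|F_i-F_l|^2 .
$$
By (3), the number $\alpha=\|Y-\Pi Y\|^2$ is at most $2\delta_k$. We have $(\Pi Y)_i=\sum_ld_l(F_i\cdot F_l)Y_l$, and therefore $(Y-\Pi Y)_iu_i=\rho_i(u_i-\bar u_i)$. Taking norms, and then scalar products with $u_i$, gives
$$
\sum_i\nu_i|u_i-\bar u_i|^2\le\alpha,\qquad \sum_i\nu_i(1-u_i\cdot\bar u_i)=\langle Y,Y-\Pi Y\rangle=\alpha .
$$

Let $\hat u_i$ be the average of $u_l$ over $M$ independent vertices $l$ drawn from $p_i$, as in Maurey's empirical method. Then
$$
\mathbb E|u_i-\hat u_i|^2=\Big(1-\frac1M\Big)|u_i-\bar u_i|^2+\frac2M(1-u_i\cdot\bar u_i),
$$
so
$$
\sum_i\nu_i\,\mathbb E|u_i-\hat u_i|^2\le(1+1/M)\,\alpha. \tag{6}
$$

Next we draw the samples of all vertices from one small pool. Put $a_l=\sqrt{\nu_l}\,u_l$, and choose a $k$-element set $B$ of vertices with probability $\det\big((a_l)_{l\in B}\big)^2$. By the Cauchy–Binet formula these probabilities sum to 1, and for every vertex set $A$ and every $i$,
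$$
\mathbb P(B\subset A)=\det\sum_{l\in A}a_la_l^T\le u_i^T\Big(\sum_{l\in A}a_la_l^T\Big)u_i=p_i(A).
$$
The inequality holds because the eigenvalues of the matrix lie in $[0,1]$, so its determinant is at most the smallest of them.

Thus any family of $k$-sets has probability at most the $p_i$-measure of its union. By the weighted form of Hall's theorem, $B$ can be coupled with a vertex $l$ of distribution $p_i$ so that $l\in B$ always. (This is a known property of determinantal measures; see [11, Lemma 1].)

Take independent copies $B_1,\dots,B_M$ of $B$. Let $\mathcal V$ consist of the at most $k^M$ averages $(u_{l_1}+\dots+u_{l_M})/M$ with $l_s\in B_s$. The coupling shows that $\mathbb E\operatorname{dist}^2(u_i,\mathcal V)\le\mathbb E|u_i-\hat u_i|^2$ for each $i$. Let $v_i$ be a point of $\mathcal V$ nearest to $u_i$. By (6), some outcome satisfies (5).

**Step 2: lengths and residuals.** Suppose that $\lambda_{k-1}\le(1-\gamma)\lambda_k$, where $0<\gamma<1$. We show that
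$$
S_m(X^*_{k-1})\le(\beta+6/M)\sqrt{2\delta_k}\quad\text{for some } m\le\beta^{-k}k^M(kM/\gamma)^{O(1)}. \tag{7}
$$

Since $\rho_l\ge u_i\cdot F_l$, with equality for $l=i$, we have $(\Delta\rho)_i\le u_i\cdot(\Delta F)_i\le\lambda_{k-1}\rho_i$. Hence Lemma 2(i) applies to $\rho$ and to every coordinate of $F$, with $\theta=\lambda_{k-1}$ and $\kappa\le\delta_k/\gamma$. Take $\varepsilon=\gamma/(kM^2)$. As $\|\rho\|^2=\|F\|^2=k$, we obtain $\tilde\rho$ and $\tilde F$ with
$$
\|\rho-\tilde\rho\|\le\sqrt{\delta_k}/M,\qquad\|F-\tilde F\|\le\sqrt{\delta_k}/M,
$$
where $\tilde\rho$ and each coordinate of $\tilde F$ take at most $J=(kM/\gamma)^{O(1)}$ values. The function $c=\tilde\rho v$ takes at most $k^MJ$ values, and (5) gives
$$
\|\tilde F-c\|\le\Big(\sqrt{2(1+1/M)}+2/M\Big)\sqrt{\delta_k}\le(1+2/M)\sqrt{2\delta_k}.
$$

Let $\sigma_i$ be the largest absolute value of a coordinate of $\tilde F_i-c_i$. Once $c_i$ is given, $\sigma_i$ has at most $kJ$ possible values. Moreover $\sigma_i\le|\tilde F_i-c_i|\le\sqrt k\,\sigma_i$. Round $|\tilde F_i-c_i|$ up to a multiple $R_i$ of $\sigma_i/M$, with $R_i=0$ if $\sigma_i=0$. Then $R_i\le(1+1/M)|\tilde F_i-c_i|$, and there are at most $k^MJ\cdot kJ\cdot kM$ different pairs $(c_i,R_i)$.

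The point $\tilde F_i$ lies in the ball with center $c_i$ and radius $R_i$. Cover each of these balls by Rogers' theorem, and use the centers of all the small balls as cluster centers. Their number $m$ is as in (7), and
$$
S_m(F)\le\|F-\tilde F\|+\beta\|R\|\le\frac{\sqrt{\delta_k}}M+\beta\Big(1+\frac1M\Big)\Big(1+\frac2M\Big)\sqrt{2\delta_k}.
$$
This implies (7).

**Step 3: arbitrarily small gaps.** Now assume only that $\lambda_{k-1}<\lambda_k$. Put $\gamma=1/(4k^2M)$, and let $h$ be the largest index in $\{1,\dots,k\}$ with $\lambda_{h-1}\le(1-\gamma)\lambda_h$. It exists because $\lambda_0=0$. By maximality,
$$
\tau:=1-\lambda_h/\lambda_k\le k\gamma=1/(4kM).
$$
Split $X^*_{k-1}$ into $X'=(x_1,\dots,x_{h-1})$ and $X''=(x_h,\dots,x_{k-1})$, ignoring an empty block.

Apply (7) with $h$ in place of $k$. Since $(1-\tau)^{-1/2}\le1+1/(8M)$, we get
$$
S^2_{m'}(X')\le2(\beta+7/M)^2\sum_{j<h}\frac{\lambda_j}{\lambda_k}\quad\text{for some } m'\le\beta^{-k}k^M(kM)^{O(1)}. \tag{8}
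$$

If $h<k$, then $\tau>0$. Apply Lemma 2(ii) to $x_h$, with $\theta=\lambda_h$ and $\kappa\le1/\tau$. It gives $T=O(k/\sqrt\tau)$ clusters with total squared error at most $1/2$. Define the gain of a cluster as the decrease of its squared error when its center is used instead of 0. The gains sum to at least $1/2$.

Keep the $s=\lceil2k\tau T\rceil\le T$ clusters with the largest gains, and give all other vertices the center 0. The gain retained is at least $s/(2T)\ge k\tau$, and $s=O(k^2)$. Approximating the remaining coordinates of $X''$ by 0, we find
$$
S^2_{s+1}(X'')\le k-h-k\tau\le(k-h)(1-\tau)\le\sum_{j=h}^{k-1}\frac{\lambda_j}{\lambda_k}.
$$
Together with (4) and (8), this proves
$$
N(k,C)\le\beta^{-k}k^M(kM)^{O(1)}\quad\text{whenever } C\ge\max\{1,\ 2(\beta+7/M)^2\}. \tag{9}
$$

For (d), take $\beta=1$ and $M=\lceil7/(\sqrt{C/2}-1)\rceil$. For the upper bound in (b), take $M=20+\lceil\sqrt{k/\ln k}\rceil$ and
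$$
\beta=\sqrt{C/2}-7/M\ge\sqrt{C/2}\,(1-10/M)\ge\sqrt{C/2}\;e^{-20/M}.
$$
Both $k/M$ and $M\ln k$ are $O(\sqrt{k\ln k})$, so (9) gives the stated bound.

**Step 4: the lower bounds in (b) and (c).** Let $(\Omega,\mu)$ be either Gaussian space with the Ornstein–Uhlenbeck semigroup $P_t$, or a closed connected Riemannian manifold with normalized volume and the heat semigroup $P_t$. Write the eigenvalues of $P_t$ as $e^{-t\omega_j}$, where $0=\omega_0<\omega_1\le\cdots$, and assume that $\omega_{k-1}<\omega_k$. Let $\varphi=(\varphi_1,\dots,\varphi_{k-1})$ consist of the corresponding orthonormal eigenfunctions. We claim that, if $m=N(k,C)$ is finite, then
$$
S_m^2(\varphi)\le C\,\frac{\omega_1+\dots+\omega_{k-1}}{\omega_k}, \tag{10}
$$
where $S_m$ is defined using the norm of $L^2(\mu)$.

To see this, take finite partitions $(A_i)$ of $\Omega$ into sets of positive measure, whose conditional expectations $E_r$ converge strongly to the identity. The positive weights $w_{il}=\int_{A_i}P_t1_{A_l}\,d\mu$ define a graph with $d_i=\mu(A_i)$. For this graph, $I-\Delta$ is the restriction of $E_rP_tE_r$ to step functions. It is positive semidefinite, so $\lambda_k\le1$ and the loops can be removed.

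Since $P_t$ is compact, $E_rP_tE_r\to P_t$ in norm. Hence $\lambda_j\to1-e^{-t\omega_j}$ for $j\le k$. Because of the gap, $X^*_{k-1}\to\varphi$ in $L^2(\mu)$, up to orthogonal transformations. Letting $r\to\infty$ and then $t\to0$ gives (10).

In Gaussian space of dimension $d=k-1$, the vector $\varphi$ is standard Gaussian, $\omega_1=\dots=\omega_{k-1}=1$, and $\omega_k=2$. Shannon's bound and (10) give $d\,m^{-2/d}\le Cd/2$. This is the lower bound in (b).

For (c), take the real projective space of unit vectors $\pm a\in\mathbb R^p$. Its first positive eigenvalue is $2p$, with multiplicity $d=k-1$, and the next one is $4(p+2)$. In the space of symmetric traceless matrices,
$$
\varphi(a)=b\,(aa^T-I/p),\qquad b^2=d/(1-1/p)\le2d .
$$
Let $A$ be symmetric and traceless with $|A|=1$ and eigenvalues $\alpha_j$. Let $\Gamma$ be standard Gaussian in $\mathbb R^p$. Jensen's inequality applied to $|\Gamma|^2$, and the bound $-\ln(1-s)\le s+s^2$ for $|s|\le\frac12$, give
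$$
\mathbb E\,e^{p\,a^TAa/4}\le\mathbb E\,e^{\Gamma^TA\Gamma/4}=\prod_j(1-\alpha_j/2)^{-1/2}\le e^{1/8}.
$$
Applying Jensen's inequality on a set $U$ and maximizing over $A$, we obtain $|\mathbb E(\varphi\mid U)|\le(4b/p)\ln(e/\mu(U))$. The function $\ln^2(es)$ is concave for $s\ge1$. So the between-cluster variance of any partition into at most $m$ sets satisfies
$$
\sum_U\mu(U)\,|\mathbb E(\varphi\mid U)|^2\le\frac{32d}{p^2}\ln^2(em).
$$
On the other hand, (10) with $C=2$ says that $d-S_m^2(\varphi)\ge2d/(p+2)$. Hence $\ln^2(em)\ge p^2/(16(p+2))\ge p/32$. Since $p\ge\sqrt k$, part (c) follows.

**Step 5: part (a).** Let a random variable $\xi$ take each of the values $\pm2^s$ with probability $4^{-s}/(2L)$, for $s=1,\dots,L$, and the value 0 otherwise. It has mean 0 and variance 1. For every $c\ne0$,
$$
\mathbb E\big(\xi^2-(\xi-c)^2\big)_+\le\frac{|c|}L\sum_{2^s>|c|/2}2^{-s}\le\frac4L .
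$$
Therefore $S_m^2(\xi)\ge1-4m/L$.

Let the vertices be the possible values $X_i$ of a vector of $k-1$ independent copies of $\xi$, with probabilities $d_i$. Put $w_{il}=d_id_l(1+\eta X_i\cdot X_l)$, where $\eta>0$ is so small that all weights are positive. Then $\lambda_1=\dots=\lambda_{k-1}=1-\eta$, $\lambda_k=1$, and $X^*_{k-1}=X$. Thus $\delta_k<k-1$, whereas (4) gives $S_m^2(X)\ge(k-1)(1-4m/L)$. For fixed $m$ and $C<1$, a large $L$ gives $S_m^2(X)>C\delta_k$. ∎

We add two comments.

- The number 2 has the same origin in both bounds. The quadratic lift $\rho u\mapsto\rho uu^T$ at most doubles the energy, and in Gaussian space the quadratic eigenfunctions have exactly twice the eigenvalue of the linear ones.
- Suppose that $\lambda_k$ is $R$ times the mean of $\lambda_1,\dots,\lambda_{k-1}$. If $R>2$, then by (d) polynomially many clusters explain any fixed fraction below $1-2/R$ of the total variance $k-1$. The cube $\{-1,1\}^{k-1}$, for $k\ge3$, has $R=2$. By the subgaussian bound, a subset of volume $s$ has a centroid of squared norm at most $2\ln(1/s)$, so $m$ clusters explain at most $2\ln m$ of its variance.

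## 4 Folding the carpet

The upper bound in Theorem 1(b) improves on $2^{k-1}$ only for large $k$, so (1) remains of interest. The argument in [2] uses the scalar test function $\sum_j|x_j-a_j|-b$. For $k>2$ we could not justify two of its steps. A Lipschitz bound in the $\ell_1$ norm is used as a bound in the Euclidean norm, and the comparison of the variance of this function with $S^2_{2^{k-1}}$ does not account for cross terms.

Both difficulties disappear if the folds are made successively, in arbitrary directions. A *fold* of $\mathbb R^d$ fixes a closed half-space and reflects the opposite half-space onto it.

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_q$ be finite signed measures on $\mathbb R^d$, each with total mass zero and finite first absolute moment. There is a composition $\Phi$ of at most $q$ folds such that $\int\Phi\,d\sigma_j=0$ for all $j$. In particular, $k-1$ folds can make the centers of mass of any $k$ probability distributions with finite first moments coincide.*

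The proof is in Appendix B. A single fold was used to create orthogonality on the line in [1], and in spectral geometry by Girouard, Nadirashvili and Polterovich [5] and by Bucur and Henrot [3].

**Corollary 4.** *Every representation $X$ of $G$, in any dimension, satisfies*
$$
S^2_{2^{k-1}}(X)\le Q(X)/\lambda_k .
$$

**Proof.** For $j=1,\dots,k-1$, let $\sigma_j$ put mass $d_ix_j(i)$ at $X_i$. Take $\Phi$ from Theorem 3, and let $b=\sum_id_i\Phi(X_i)$. Then $\Pi(\Phi(X)-b)=0$. Folds are 1-Lipschitz, so (3) gives $\|\Phi(X)-b\|^2\le Q(X)/\lambda_k$.

At each point, $\Phi$ agrees with one of at most $2^{k-1}$ isometries $\iota$, and there $|\Phi(z)-b|=|z-\iota^{-1}(b)|$. Use the points $\iota^{-1}(b)$ as centers. ∎

Taking $X=X^*_{k-1}$ proves (1). For $k=2$ the count is optimal by Theorem 1(b).

The count is also optimal for $k=3$. On the circle, $\varphi=\sqrt2(\cos,\sin)$ and $(\omega_1,\omega_2,\omega_3)=(1,1,4)$. A cluster of measure $s/\pi$ contributes at most $2\sin^2s/(\pi s)$ to the between-cluster variance, with equality for an arc. Since $\max_{s>0}\sin^2s/s=0.724\ldots<\pi/4$, each contribution is less than $1/2$. Hence $S_3^2(\varphi)>1/2$, and (10) shows that $N(3,1)=4$.

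## 5 Applications

The results carry over to the rectangular arrays and directed graphs considered in [2]. Let $(c_{il})$ be a nonnegative array with total sum 1 whose bipartite graph is connected. Let $1=s_0>s_1\ge\cdots$ be the singular values of the normalized array. Assume that $k$ is less than both dimensions of the array and that $s_{k-1}>s_k$.

The bipartite graph with weights $c_{il}/2$ has $\lambda_j=1-s_j$ for $j\le k$. Its optimal representation consists of the row and column representatives of correspondence analysis. Consequently,
$$
\frac{S^2_{m,\mathrm{row}}+S^2_{m,\mathrm{col}}}2\le C\,\frac{\sum_{j=1}^{k-1}(1-s_j)}{1-s_k}\qquad\text{for } m\ge N(k,C),
$$
and the rows and columns may even share the same $m$ centers.

For the 2015 migration table, [2] reports the values $0.79098$, $0.71857$, $0.67213$, $0.56862$ and $0.45293$ for $s_1,\dots,s_5$. These give $\delta_5<2.29$. So sixteen common centers leave less than $2.29$ of the total variance 4 unexplained. The ratio $R$ of Section 3 is about $1.75$, which lies below the threshold 2.

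## 6 Summary

- The bound $S_m^2(X^*_{k-1})\le\delta_k$ needs $2^{k/2+O(\sqrt{k\ln k})}$ clusters in the worst case. No number of clusters depending only on $k$ improves its constant.
- Allowing a factor $C\in[1,2]$ changes the base from $\sqrt2$ to $\sqrt{2/C}$. Polynomially many clusters suffice exactly when $C>2$.
- With $2^{k-1}$ clusters, the corresponding inequality holds for all representations. This count is optimal for $k=2$ and $k=3$.

We have not determined the exact order at the critical constant. Along triangular numbers $k$, our bounds place $\ln N(k,2)$ between the orders $k^{1/4}$ and $\sqrt{k\ln k}$.

## Appendix A

We prove Lemma 2. Step approximations with error of order $Q(g)/\lambda_k$ are due to Kwok et al. [7]. The hypothesis $\Delta g\le\theta g$ is what permits the extra factor $\varepsilon$.

Assume that $\|g\|=1$, and put $y_i=\ln g_i$ where $g_i>0$. All sums involving $y_i$ run over these vertices. The other vertices receive the center 0 at no cost.

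**Claim.** *If $A\subset\mathbb R$ is a union of at most $r$ intervals, of total length $|A|\le\infty$, then some set $Z$ of at most $r+k-1$ points satisfies*
$$
\sum_{y_i\in A}d_ig_i^2\operatorname{dist}^2(y_i,Z)\le\kappa\min\{1,|A|\}. \tag{11}
$$

For $1\le j<k$, subtract a constant from $x_j$ to obtain $x'_j$ with $\langle g,x'_j\rangle=0$. Every Lipschitz function $\psi$ satisfies
$$
\sum_id_ig_ix'_j(i)\psi(y_i)=\int\psi'(t)h_j(t)\,dt,\qquad h_j(t)=\sum_{y_i>t}d_ig_ix'_j(i),
$$
and each $h_j$ is bounded with compact support. Apply the Hobby–Rice theorem to the functions $h_j1_A$. It gives a choice $\psi'=\pm1_A$, with at most $k-1$ changes of the sign, for which all these integrals vanish.

Put $\chi_i=\psi(y_i)$, and $\chi_i=0$ where $g_i=0$. Choose the additive constant in $\psi$ so that $\langle g\chi,1\rangle=0$. Then $\Pi(g\chi)=0$. The set $A$ splits into at most $r+k-1$ intervals, on each of which $\psi(t)=\pm(t-z)$ for some $z$. Let $Z$ be the set of these numbers $z$. The left side of (11) is at most $\|g\chi\|^2$.

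The standard ground state identity, obtained by expanding (2), gives
$$
Q(g\chi)=\langle g\chi^2,\Delta g\rangle+\sum_{i<l}w_{il}g_ig_l(\chi_i-\chi_l)^2 . \tag{12}
$$
The first term is at most $\theta\|g\chi\|^2$. To bound the second, put $H(t)=\int_0^t1_A(\ln s)\,ds$, so that $0\le H(t)\le t\min\{1,|A|\}$. For $g_i\ge g_l>0$, the Cauchy–Schwarz inequality yields
$$
g_ig_l(\chi_i-\chi_l)^2\le g_ig_l\int_{g_l}^{g_i}\frac{ds}{s^2}\int_{g_l}^{g_i}1_A(\ln s)\,ds=(g_i-g_l)\big(H(g_i)-H(g_l)\big).
$$
The inequality between the outer terms is trivial when $g_l=0$. By (2), the second term of (12) is therefore at most $\langle H(g),\Delta g\rangle\le\theta\min\{1,|A|\}$. Now (3) gives
$$
(\lambda_k-\theta)\|g\chi\|^2\le\theta\min\{1,|A|\},
$$
which proves the claim.

Taking $A=\mathbb R$, we get a set $Z_0$ of at most $k$ points such that
$$
\sum_{\operatorname{dist}(y_i,Z_0)>s}d_ig_i^2\le\kappa/s^2\qquad(s>0). \tag{13}
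$$
We use centers of the form 0 or $e^z$. Note that $|g_i-e^z|\le2g_i|y_i-z|$ when $|y_i-z|\le1$.

For (ii), take a $\frac14$-net of the $2\sqrt\kappa$-neighborhood of $Z_0$, with $O(k(1+\sqrt\kappa))$ points. Vertices with $y_i$ in this neighborhood use the nearest net point $z$, at total cost at most $1/4$. The others use the center 0, at total cost at most $1/4$ by (13).

For (i), put $\eta=\varepsilon/(13k)$. Apply the claim to the closed $\eta$-neighborhood of $Z_0$, whose length is at most $2k\eta$. This gives a set $Z_1$ of at most $2k$ points. Let $Z_2$ be an $\eta^2$-net of the $\eta^{-1}$-neighborhood of $Z_0$, with $O(k/\eta^3)$ points. There are three kinds of vertices.

- If $\operatorname{dist}(y_i,Z_0)\le\eta$, use the nearest $z\in Z_0\cup Z_1$. By (11), the total cost is at most $8k\eta\kappa$.
- If $\eta<\operatorname{dist}(y_i,Z_0)\le1/\eta$, use the nearest $z\in Z_2$. By (13), the total cost is at most $4\eta^4\kappa/\eta^2$.
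- Otherwise use the center 0. By (13), the total cost is at most $\eta^2\kappa$.

The sum is at most $13k\eta\kappa=\varepsilon\kappa$, and there are $O(k^4/\varepsilon^3)$ centers.

Finally, let $\Delta x=\lambda x$ with $\lambda\le\theta$. Its positive and negative parts satisfy $\Delta x^\pm\le\theta x^\pm$. Approximate each part on its own support, and use $\|x^+\|^2+\|x^-\|^2=\|x\|^2$. ∎

## Appendix B

We prove Theorem 3. Regard $\mathbb R^d\subset\mathbb R^{d+1}\subset\dots\subset\mathbb R^{d+q}$ as coordinate subspaces, and let $e_j$ be the $(d+j)$th basis vector. Let $\mathcal B$ be the set of tuples $\ell=(\ell_1,\dots,\ell_q)$ of pairwise orthogonal lines through the origin with $\ell_j\subset\mathbb R^{d+j}$.

Put $E_0=\mathbb R^d$, and let $E_j$ be the orthogonal complement of $\ell_1+\dots+\ell_j$ in $\mathbb R^{d+j}$. Each $E_j$ has dimension $d$, and $\ell_j$ is an arbitrary line in $E_{j-1}\oplus\mathbb Re_j$. Thus $\mathcal B$ is an iterated bundle of projective spaces, hence a closed manifold of dimension $dq$. The spaces $E_q^{\oplus q}$ form a vector bundle of rank $dq$ over it.

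**Every continuous section of this bundle has a zero.** Let $P$ be the orthogonal projection onto $E_q$, and consider the section $(Pe_1,\dots,Pe_q)$. It vanishes exactly when $\ell_1+\dots+\ell_q=\operatorname{span}(e_1,\dots,e_q)$. By induction on $j$, this means that $\ell_j=\mathbb Re_j$ for all $j$.

Near this point, $\mathcal B$ has coordinates $(\xi_1,\dots,\xi_q)\in(\mathbb R^d)^q$, in which the lines are obtained from $e_1+\xi_1,\dots,e_q+\xi_q$ by Gram–Schmidt orthogonalization. The map $P:\mathbb R^d\to E_q$ trivializes the bundle there, and $Pe_j=-P\xi_j$. So the section is $\xi\mapsto-\xi$ in these coordinates, and its only zero is transversal. The top Stiefel–Whitney number of the bundle is therefore 1, which excludes a nowhere vanishing continuous section.

**Each $\ell\in\mathcal B$ determines a sequence of folds.** We define maps $\phi_j:E_{j-1}\to E_j$. If $\ell_j=\mathbb Re_j$, then $E_j=E_{j-1}$, and $\phi_j$ is the identity. Otherwise $\ell_j$ is spanned by $\cos t\,e_j+\sin t\,w$, where $0<t<\pi$ and $w\in E_{j-1}$ is a unit vector. Put $a=\cot t$ and $w'=\sin t\,e_j-\cos t\,w$, and set
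$$
\phi_j(z+sw)=z+\big(|s-a|-|a|\big)w'\qquad(z\in E_{j-1},\ z\perp w).
$$
The only other description of the same line is $(\pi-t,-w)$, and it gives the same map.

The definition is also continuous at $\ell_j=\mathbb Re_j$. Indeed, as $t\to0$ we have $a\to\infty$ and $w'+w\to0$, so $\phi_j$ tends to the identity uniformly on bounded sets.

Each $\phi_j$ fixes the origin and consists of at most one fold followed by an isometry. The conjugate of a fold by an isometry is a fold. Hence $\Psi_\ell=\phi_q\circ\dots\circ\phi_1$ has the form $\iota\circ\Phi$, where $\Phi$ is a composition of at most $q$ folds of $\mathbb R^d$ and $\iota:\mathbb R^d\to E_q$ is an affine isometry.

Since $|\Psi_\ell(z)|\le|z|$, dominated convergence shows that
$$
\ell\mapsto\Big(\int\Psi_\ell\,d\sigma_1,\ \dots,\ \int\Psi_\ell\,d\sigma_q\Big)
$$
is a continuous section of $E_q^{\oplus q}$. It vanishes at some $\ell$. Each $\sigma_j$ has total mass zero, so the translation part of $\iota$ contributes nothing. Therefore $\int\Phi\,d\sigma_j=0$ for every $j$.

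For probability distributions $\mu_1,\dots,\mu_k$, apply this to $\sigma_j=\mu_j-\mu_k$ for $j<k$. ∎

## References

1. M. Bolla, G. Tusnády, Spectra and optimal partitions of weighted graphs, *Discrete Math.* 128 (1994), 1–20.
2. M. Bolla, V. Winstein, T. You, F. Seidl, F. Abdelkhalek, Regularity based spectral clustering and mapping the Fiedler-carpet, arXiv:2112.10637.
3. D. Bucur, A. Henrot, Maximization of the second non-trivial Neumann eigenvalue, *Acta Math.* 222 (2019), 337–361.
4. M. Fiedler, Algebraic connectivity of graphs, *Czechoslovak Math. J.* 23 (1973), 298–305.
5. A. Girouard, N. Nadirashvili, I. Polterovich, Maximization of the second positive Neumann eigenvalue for planar domains, *J. Differential Geom.* 83 (2009), 637–662.
6. C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* 16 (1965), 665–670.
7. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan, Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap, *Proc. STOC* 2013.
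8. J. R. Lee, S. Oveis Gharan, L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, arXiv:1111.1055.
9. Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369.
10. P. Macgregor, H. Sun, A tighter analysis of spectral clustering, and beyond, arXiv:2208.01724.
11. J. Møller, E. O'Reilly, Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness, arXiv:1806.07347.
12. R. Peng, H. Sun, L. Zanetti, Partitioning well-clustered graphs: spectral clustering works!, arXiv:1411.2021.
13. C. A. Rogers, Covering a sphere with spheres, *Mathematika* 10 (1963), 157–164.
14. C. E. Shannon, Coding theorems for a discrete source with a fidelity criterion, *IRE Nat. Conv. Rec.*, Part 4 (1959), 142–163.
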